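Claude

*Autonomous unpublished manuscript*

*Research article*

# Minimal correction budgets for anchor-assisted impulsive synchronization of delayed solver networks

**Abstract:** Sparse impulsive correction keeps $N$ coupled units close to an anchor by overwriting at most $p$ of them at instants separated by a fixed dwell time. This work studied the least $p$ that gives a finite disturbance gain for all node dynamics with a prescribed one-sided growth bound, when a corrected unit discards messages sent before its correction. For every symmetric network, and for every directed network when the growth bound exceeds the coupling gain, this budget was determined up to logarithmic factors by an explicit index of round-trip distances. Sharper results were obtained for symmetric networks with link weights bounded below. Their budget is $o(N)$ exactly when they contain no expander of linear size, and it has exact order $(N/\ln N)^{D/(D+1)}$ under $D$-dimensional volume growth. Requiring a gain of at most $e^b$ adds a term of order $N/b$ to the quantitative bounds, so small budgets necessarily have large gains. The upper bounds are attained by periodic open-loop resets. The lower bounds hold for every event trigger, selection rule, and choice of corrected values.

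**Keywords:** pinning impulsive control; sparse correction; Top-$p$ selection; delayed synchronization; volume growth; graph searching; moving KKT path

**Mathematics Subject Classification:** 34D06, 34K45, 93C27, 05C57

## 1. Introduction

Wu, Sun, Wang, and Zhong [17] track the moving Karush–Kuhn–Tucker (KKT) path of a conic program with an anchor and $N$ replicated solver units. The units exchange delayed states, and at event times the $p$ units with the largest weighted errors are moved toward the anchor. This Top-$p$ selection is standard in pinning impulsive control [14, 18] and corresponds to the try-once-discard protocol of networked control [16]. The underlying design question is how small $p$ can be.

The usual analysis uses only the fact that the selected units carry a fraction $p/N$ of the squared error. Let $L$ bound the growth rate of the node dynamics, let $\alpha<L$ be the coupling gain, and let corrections be at least $\Delta$ apart. The sufficient condition in [17, Theorem 5.2] then forces $p/N>1-e^{-2(L-\alpha)\Delta}$ on every topology. It leaves open whether a positive fraction is necessary, and [17, Remark 5.1] notes that no stronger stability guarantee is obtained from the event trigger.

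Related theories address different resources. Recent event-triggered pinning criteria give sufficient conditions for a fixed pinned set [1, 19]. Sparse actuator scheduling concerns known linear systems [3], while feedback vertex set control overrides fixed nodes continuously and assumes that the other nodes decay [11]. Larios and Victor [12] observed numerically that a moving cluster of sensors can synchronize a reaction–diffusion equation with far fewer points than a static grid.

The closest structural results concern contamination. The curing budget of a stochastic epidemic is governed by cutwidth [9, 10]. The number of inspections per round needed to catch an invisible intruder is at most the pathwidth plus one, and it equals three on a cycle [4]. In those models a clean vertex with clean neighbors stays clean. A synchronization error instead leaks through any corrected region and is then amplified, which leads to different budgets.

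This paper estimates the minimal budget from both sides, for the class of node dynamics with one-sided growth bound $L$ and for units that discard stale messages. The main contributions are: (i) If the network is symmetric, or if $L>\alpha$, the least budget with disturbance gain $e^b$, for $b$ above a constant, lies between $c(\sigma/\ln N+N/b)$ and $C(\sigma\ln N\ln\ln N+N/b)$, where $\sigma$ is computed from shortest paths; (ii) on symmetric networks with weights bounded below and $D$-dimensional volume growth, its exact order is $(N/\ln N)^{D/(D+1)}+N/b$; (iii) on symmetric networks with weights bounded below, a sublinear budget suffices if and only if there is no expander subgraph of linear size; and (iv) on such networks without isolated units, with $L>\alpha$ and correction gains in $[0,1]$, each of three features of the usual design forces a linear budget by itself: gains bounded away from one, retained stale messages, and equally weighted Top-$p$ selection.

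For example, on a ring with $L>\alpha$, Top-$p$ selection needs order $N$ corrections per instant, whereas the optimal order is $\sqrt{N/\ln N}$. All lower bounds are worst-case statements about the class of node dynamics.

## 2. Delayed anchor–solver network and correction budget

This section defines the error system, the admissible correction rules, and the network index.

### 2.1. Error dynamics

Let $V=\{1,\dots,N\}$ with $N\ge3$. Fix $L,\alpha,\Delta>0$ and $\bar\tau\ge0$. The weights $A=[a_{ij}]$ and the measurable delays satisfy
$$a_{ij}\ge0,\qquad a_{ii}=0,\qquad \sum_j a_{ij}\le1,\qquad 0\le\tau_{ij}(t)\le\bar\tau .$$
The anchor obeys $\dot z_0=\mathcal F(z_0,t)+e_0(t)$. Between corrections, the units obey
$$\dot z_i=\mathcal F(z_i,t)+\alpha\sum_j a_{ij}\chi_{ij}(t)\big[z_j(t-\tau_{ij}(t))-z_i(t)\big]+e_i(t).\tag{2.1}$$
In [17], $\mathcal F$ is a residual-cancellation field and $\chi_{ij}\equiv1$. Here stale messages are discarded: $\chi_{ij}(t)=1$ if $t-\tau_{ij}(t)\ge0$ and unit $i$ is not corrected during $(t-\tau_{ij}(t),t]$, and $\chi_{ij}(t)=0$ otherwise. Without delays the two conventions coincide.

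The errors $r_i=z_i-z_0\in\mathbb R^n$ satisfy a system of the form
$$\dot r_i=f_i(t,r_i)+\alpha\sum_j a_{ij}\chi_{ij}(t)\big[r_j(t-\tau_{ij}(t))-r_i(t)\big]+w_i(t),\tag{2.2}$$
where $w_i$ collects the disturbances and the delayed anchor mismatch. Solutions are right-continuous, and they are absolutely continuous between corrections. Write $|r|=\max_i\|r_i\|$ and $\bar w=\sup_{i,t}\|w_i(t)\|$.

**Assumption 2.1** (One-sided growth). Each $f_i$ is continuous, is locally Lipschitz in its second argument, and satisfies $x^\top f_i(t,x)\le L\|x\|^2$.

This is the property of the field used in the synchronization estimate [17, Lemma 5.3]. It is assumed throughout. The next two assumptions are imposed only where stated.

**Assumption 2.2.** Either $L>\alpha$, or $A$ is symmetric.

**Assumption 2.3** (Uniform links). The matrix $A$ is symmetric, and every nonzero weight is at least a constant $a_0>0$.

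Under Assumption 2.3, degrees are at most $1/a_0$. In that case $\operatorname{dist}$ denotes the number of edges on a shortest path, and $B(i,s)=\{j:\operatorname{dist}(i,j)\le s\}$.

Positive constants $c,C,b_0$ may change from line to line. They depend only on $L,\alpha,\Delta,\bar\tau$ and on the constants in the hypotheses in force, and never on $N$ or $n$.

### 2.2. Correction rules

An *instance* consists of $n$, the maps $f_i$, the delays, a bounded measurable disturbance, and an initial state. A *rule with budget* $p\ge1$ assigns to each instance:

- instants $t_k$ with $t_0=0$ and $t_{k+1}-t_k\ge\Delta$;
- possibly empty sets $S_k\subseteq V$ with $|S_k|\le p$, for $k\ge1$;
- arbitrary new values $r_i(t_k)$ for $i\in S_k$.

The other units do not jump. A rule may use any information about the instance, so all event-triggered feedback rules with dwell time $\Delta$ are included. The conventional correction is
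$$r_i(t_k)=(1-\beta_i^k)\,r_i(t_k^-),\qquad i\in S_k,\tag{2.3}$$
and the case $\beta_i^k=1$ is called a *reset*.

A rule has *gain at most* $\Gamma$ if $\limsup_{t\to\infty}|r(t)|\le\Gamma\bar w$ for every instance. Let $p_b(A)$ be the least budget of a rule with gain at most $e^b$. Let $p_*(A)$ be the least budget of a rule with finite gain.

### 2.3. Round-trip radii

If $a_{ij}>0$, give the arc $j\to i$ the length
$$\omega_{ij}=\frac{\ln(N/a_{ij})}{\ln N}\ge1 .$$
Hölder's inequality gives
$$\sum_j a_{ij}e^{\omega_{ij}}=e\sum_j a_{ij}^{\,1-1/\ln N}\le eN^{1/\ln N}=e^2 .\tag{2.4}$$
Let $d(j,i)\in[0,\infty]$ be the length of a shortest directed path from $j$ to $i$. Under Assumption 2.3, $\operatorname{dist}\le d\le C\operatorname{dist}$.

For $1\le p<N$, let $\rho_p(i)$ be the $(p+1)$th smallest of the $N$ numbers $d(i,j)+d(j,i)$, $j\in V$. Set $\rho_N(i)=\infty$. Then $\rho_p(i)\ge2$, and $\rho_p(i)$ is nondecreasing in $p$. The network index is
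$$\sigma(A)=\min\Big\{p\ge1:\ \sum_{i\in V}\frac1{\rho_p(i)}\le p\Big\}.\tag{2.5}$$
Informally, a correction of $p$ units protects unit $i$ for about $\rho_p(i)$ steps, so the sum is the average number of corrections needed per step.

## 3. Clearing schedules

This section constructs the combinatorial schedules used for arbitrary networks.

### 3.1. Routes and grouping

A *route* for a list of sets $(S_1,\dots,S_T)$ is a sequence $(v_1,\dots,v_T)$ with $v_k\notin S_k$. Its length is $\sum_{k<T}d(v_k,v_{k+1})$. The list *$H$-clears* a set $W$ if every route contained in $W$ has length greater than $H$. The *size* of the list is $\sum_k|S_k|$. This is a variant of the search game in [4], with a bound on the intruder's total travel in place of a speed limit.

**Lemma 3.1** (Grouping). *Consider a list of size $Z$ whose sets are nonempty and have at most $p$ elements. For every integer $T\ge1$, it can be divided into at most $T$ consecutive groups whose unions have at most $p+Z/T$ elements. If the original list $H$-clears $V$, so does the list of unions.*

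*Proof.* Close each group as soon as its size reaches $Z/T$. A route for the unions gives a route of the same length for the original list, by repeating each vertex throughout its group. ∎

### 3.2. Recursive construction

The next proof uses Seymour's region-growing argument [15], the alternative between light and heavy in- and out-balls used in directed decompositions [5], and overlapping regions as in sparse covers [2]. Here the overlapping regions are ordered in time, and one mass function treats all radii $\rho_p(i)$ together.

**Lemma 3.2** (Clearing list). *Let $N$ exceed an absolute constant, and set $J=\lceil2\ln N\ln\ln N\rceil$. For every $A$, every $1\le p\le N$, and every $0<H\le N$, some list of nonempty sets with at most $p$ elements each $H$-clears $V$ and has size at most*
$$e^3\Big(N+8JH\sum_i\frac1{\rho_p(i)}\Big).\tag{3.1}$$

*Proof.* Put $\delta=1/\ln N$. For large $N$,
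$$4J\le N,\qquad (1+\delta)^J\ln2\ge3\ln N .$$
For $0<\ell\le H$, define
$$\mu_\ell(W)=\sum_{i\in W}\max\Big\{1,\frac{8J\ell}{\rho_p(i)}\Big\}.$$
Then $|W|\le\mu_\ell(W)\le N^3$. For each nonempty $W$, we construct recursively a list that $\ell$-clears $W$ and has size at most $\mu_\ell(W)^{1+\delta}$. Since $(N^3)^\delta=e^3$, the case $W=V$, $\ell=H$ gives (3.1).

*Case 1: $|W|\le p$.* The one-term list $(W)$ suffices.

*Case 2: $|W|>p$, and for some $v\in W$ one of the sets*
$$\{u\in W:d(v,u)\le J\ell\},\qquad\{u\in W:d(u,v)\le J\ell\}\tag{3.2}$$
*has mass at most $\mu_\ell(W)/2$.*

Suppose that it is the first set. For $0\le k\le J$, let
$$B_k=\{u\in W:d(v,u)\le k\ell\},\qquad x_k=\frac{\mu_\ell(B_k)}{\mu_\ell(W)}\in[N^{-3},1/2].$$
Some $k<J$ satisfies $x_{k+1}^{1+\delta}\le x_k$. Otherwise,
$$3\ln N\ge\ln(1/x_0)>(1+\delta)^J\ln(1/x_J)\ge3\ln N,$$
which is impossible.

Both $W\setminus B_k$ and $B_{k+1}$ are nonempty proper subsets of $W$. Take the list for $W\setminus B_k$ followed by the list for $B_{k+1}$. A route in $W$ of length at most $\ell$ must visit $B_k$ during the first list. All its later vertices then lie in $B_{k+1}$, which the second list excludes. Hence the concatenation $\ell$-clears $W$. Its size is at most
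$$\mu_\ell(W)^{1+\delta}\big[(1-x_k)^{1+\delta}+x_{k+1}^{1+\delta}\big]\le\mu_\ell(W)^{1+\delta}.$$

If the second set in (3.2) is the light one, define $B_k$ using $d(u,v)$ and reverse the order of the two lists. A route of length at most $\ell$ must then visit $B_k$ during the later list. All its earlier vertices lie in $B_{k+1}$, which is again excluded.

*Case 3: neither case applies.* For any $u,v\in W$, the out-ball of $u$ and the in-ball of $v$ of radius $J\ell$ each carry more than half of the mass. They intersect, so $d(u,v)\le2J\ell$. Since $|W|\ge p+1$,
$$\rho_p(i)\le4J\ell\quad(i\in W),\qquad\text{and hence}\qquad \mu_{\ell/2}(W)=\tfrac12\mu_\ell(W).$$
Two consecutive copies of a list that $(\ell/2)$-clears $W$ form a list that $\ell$-clears $W$. Its size is at most $2(\mu_\ell(W)/2)^{1+\delta}\le\mu_\ell(W)^{1+\delta}$.

Case 2 decreases $|W|$. Case 3 halves $\ell$ and can occur only when $4J\ell\ge2$. The recursion therefore terminates. ∎

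The recursion has at most $e^3N^3$ leaves, so the list is computed with polynomially many operations.

## 4. Impulsive delay comparison

This section converts clearing schedules into error bounds and derives a necessary condition valid for all rules.

### 4.1. Upper comparison

The following lemma adapts the exponential-weight method for heat kernels [7]. The weight of a unit may increase whenever that unit is reset. Define
$$R(t)=\sup\{|r(s)|:\max(0,t-\bar\tau)\le s\le t\}.$$

**Lemma 4.1** (Weighted comparison). *Suppose that all corrections are resets, and fix $t_*\ge0$. Let $h_i(t)$ be right-continuous step functions that vanish for $t\le t_*$. Suppose that they jump only at correction instants, and that $h_i$ increases only when unit $i$ is reset. Let $g$ be locally integrable, with*
$$g(t)\ge\sum_j a_{ij}\sup_{t-\bar\tau\le s\le t}e^{h_i(s)-h_j(s)}\qquad(i\in V),$$
*and put $G(t)=\int_{t_*}^t(L+\alpha g(s))\,ds$. Then, for $t\ge t_*$,*
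$$\|r_i(t)\|\le e^{G(t)-h_i(t)}\Big[R(t_*)+\bar w\int_{t_*}^te^{\max_jh_j(s)-G(s)}\,ds\Big].\tag{4.1}$$

*Proof.* Let $y_i=e^{h_i}\|r_i\|$, and let $Y(t)$ be the supremum of $\max_iy_i$ over $[\max(0,t_*-\bar\tau),t]$. No $y_i$ jumps upward.

If $\chi_{ij}(t)=1$ and $s=t-\tau_{ij}(t)$, then unit $i$ is not reset during $(s,t]$. Thus $h_i(t)\le h_i(s)$, and
$$e^{h_i(t)}\|r_j(s)\|\le e^{h_i(s)-h_j(s)}Y(t).$$
After dropping the dissipative self-coupling term, Assumption 2.1 gives
$$\dot y_i\le(L+\alpha g)Y+\bar w\,e^{\max_jh_j}$$
almost everywhere. The right-hand side is nonnegative and independent of $i$. Therefore $Y(t)$ is at most $R(t_*)$ plus its integral over $[t_*,t]$. Gronwall's inequality yields (4.1). ∎

Set $K_0=1+(L+\alpha e^2)\Delta$.

**Proposition 4.1** (Synchronization by clearing). *Suppose that $(S_1,\dots,S_T)$ $H$-clears $V$ and that $H\ge K_0T$. Reset these sets cyclically at the instants $k\Delta$. Then every instance satisfies*
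$$|r(t)|\le e^{H-t/\Delta}|r(0)|+\Delta e^{2H}\bar w .\tag{4.2}$$

*Proof.* Put $h^0=0$. For $1\le k\le T$, define
$$h_i^k=\min\Big\{H,\ \min_{(v_1,\dots,v_k)}\big[\operatorname{length}(v_1,\dots,v_k)+d(v_k,i)\big]\Big\}.$$
The inner minimum is over routes for $(S_1,\dots,S_k)$ and equals $\infty$ if there are none.

If $i\notin S_k$, appending $i$ to a route shows that $h_i^k\le h_i^{k-1}$. The triangle inequality gives $h_i^k\le h_j^k+\omega_{ij}$. The clearing property gives $h^T\equiv H$.

Extend the heights by $h^{k+T}=h^k+H$, and use $h^k$ on $[k\Delta,(k+1)\Delta)$. By (2.4), Lemma 4.1 applies with $t_*=0$ and $g=e^2$. Moreover,
$$\Big|h_i(t)-\frac{Ht}{T\Delta}\Big|\le H,\qquad \frac H{T\Delta}-(L+\alpha e^2)\ge\frac1\Delta .$$
Substitution in (4.1) proves (4.2). ∎

The one-term list $(V)$ has no routes. Taking $H=K_0$ shows that $p_b(A)\le N$ for all $b\ge b_0$.

### 4.2. Lower comparison

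Suppose that Assumption 2.2 holds. If $L>\alpha$, put $\lambda=L-\alpha$ and call every nonzero $m\in[0,\infty)^N$ *admissible*. Otherwise $A$ is symmetric. In that case put $\lambda=L/2$, and call such a vector admissible if
$$\alpha\sum_{i<j}a_{ij}|m_i-m_j|\le\frac L2\sum_im_i .\tag{4.3}$$
The vector $\mathbf 1$ is admissible in both cases. Define
$$\eta=\frac{\lambda\Delta}{6(\lambda+\alpha)},\qquad E=e^{\alpha\eta A},\qquad \psi_S(i)=\min_{j\notin S}\ \ln^+\frac1{E_{ij}E_{ji}} .$$
The value $\infty$ is allowed, with the convention $0\cdot\infty=0$. Since $E_{ii}\ge1$, $\psi_S$ vanishes outside $S$.

The next proof follows a weighted geometric mean of the errors, as in the Donsker–Varadhan formula for a principal eigenvalue [8].

**Lemma 4.2** (Logarithmic balance). *Under Assumption 2.2, the following statements hold.*

*(a) For every admissible $m$, some set $S$ with $|S|\le p_*(A)$ satisfies*
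$$\sum_{i\in S}m_i\psi_S(i)\ge\frac{\lambda\Delta}4\sum_im_i .\tag{4.4}$$

*(b) For $b\ge b_0$, $p_b(A)\ge cN/b$.*

*Proof.* Consider the scalar instance without delays in which $w_i\equiv1$, $r(0)=\mathbf 1$, and every unit has the field
$$f(x)=\begin{cases}Lx,&x\ge0,\\ \Lambda|x|^3,&x<0.\end{cases}$$
It satisfies Assumption 2.1. Choose $\Lambda$ so large that
$$2\Lambda^{-1/3}\le\eta,\qquad 2\alpha\Lambda^{-2/3}\le\eta e^{-\alpha\eta}.$$
Fix any rule.

*Evolution between corrections.* The nonnegative orthant is invariant between corrections. There $\dot r=Mr+\mathbf 1$, where $M=LI+\alpha(A-\operatorname{diag}(A\mathbf 1))$. Since $M+\alpha I\ge\alpha A$ entrywise and $M\mathbf 1=L\mathbf 1$, an uninterrupted interval of length $\eta$ gives
$$r(t+\eta)\ge e^{-\alpha\eta}E\,r(t)+\eta\mathbf 1 .\tag{4.5}$$

For positive $r$, let $\Phi=\sum_im_i\ln r_i$. Then
$$\dot\Phi\ge L\sum_im_i+\alpha\sum_{i,j}m_ia_{ij}\Big(\frac{r_j}{r_i}-1\Big)\ge\lambda\sum_im_i .\tag{4.6}$$
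The last inequality is immediate when $L>\alpha$. In the symmetric case, it follows from (4.3) and
$$m_i\frac{r_j}{r_i}+m_j\frac{r_i}{r_j}\ge2\sqrt{m_im_j}\ge m_i+m_j-|m_i-m_j| .$$

*Effect of one correction.* Suppose that $x=r(t_k-\eta)$ is positive. The correction may create arbitrarily large negative values. Let $\xi=\max\{0,-r_1,\dots,-r_N\}$.

The coupling term is nonnegative at a smallest coordinate. Hence $\dot\xi\le-1-\Lambda\xi^3$ almost everywhere on $\{\xi>0\}$. Whatever its initial value, $\xi$ reaches zero within time
$$\int_0^\infty\frac{du}{1+\Lambda u^3}\le2\Lambda^{-1/3}\le\eta,$$
and
$$\int_{t_k}^{t_k+\eta}\xi\,dt\le\int_0^\infty\frac{u\,du}{1+\Lambda u^3}\le2\Lambda^{-2/3}.$$
In particular, $r(t_k+\eta)\ge0$.

Since $f\ge0$ and $r_j+\xi\ge0$, we also have $\dot r_j\ge1-\alpha(r_j+\xi)$. For $j\notin S_k$, integration and the choice of $\Lambda$ give
$$r_j(t_k+\eta)\ge e^{-\alpha\eta}r_j(t_k^-).$$
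Apply (4.5) before and after this interval. The vector $y=r(t_k+2\eta)$ satisfies
$$y_i\ge\eta,\qquad y_i\ge e^{-3\alpha\eta}E_{ij}E_{ji}\,x_i\qquad(i\in V,\ j\notin S_k).\tag{4.7}$$
By induction, $r(t_k-\eta)$ is positive for every $k\ge1$.

*Balance.* Inequality (4.6) holds from $t_k+2\eta$ to $t_{k+1}-\eta$, and $\lambda(\Delta-3\eta)-3\alpha\eta=\lambda\Delta/2$. Therefore
$$\Phi(t_{k+1}-\eta)-\Phi(t_k-\eta)\ge\frac{\lambda\Delta}2\sum_im_i-\sum_{i\in S_k}m_i\psi_{S_k}(i).$$
If (4.4) failed for all sets within the budget, $\Phi$ would tend to infinity along these instants. The gain would then be infinite. This proves (a).

For (b), take $m=\mathbf 1$ and a rule with budget $p$ and gain at most $e^b$. Eventually $x_i\le2e^b$. By (4.7), $\ln(y_i/x_i)\ge-b-\ln(2/\eta)$ for $i\in S_k$, and $\ln(y_i/x_i)\ge-3\alpha\eta$ otherwise. The increment of $\Phi$ is thus at least
$$\lambda\Delta N/2-p\,[b+\ln(2/\eta)].$$
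This constant cannot be positive, because $\Phi$ is bounded above. ∎

Two estimates of $\psi_S$ are needed. A simple path from $j$ to $i$ with $q$ arcs of weights $a_1,\dots,a_q$ gives
$$E_{ij}\ge\frac{(\alpha\eta)^q}{q!}\,a_1\cdots a_q .\tag{4.8}$$
Using $q!\le N^q$, we obtain $\ln(1/E_{ij})\le C\,d(j,i)\ln N$. If $|S|\le p<N$, one of the $p+1$ units nearest to $i$ in round-trip distance lies outside $S$. Hence
$$\psi_S(i)\le C\rho_p(i)\ln N .\tag{4.9}$$
Under Assumption 2.3, using $q!\le q^q$ in (4.8) gives instead
$$\psi_S(i)\le Cq\ln(q+1),\qquad q=\operatorname{dist}(i,V\setminus S).\tag{4.10}$$

## 5. Minimal budgets and tracking analysis

This section combines the two comparisons, first for arbitrary networks and then for networks with uniform links.

### 5.1. Arbitrary networks

**Theorem 5.1** (Budget law). *Let $b\ge b_0$ and $\sigma=\sigma(A)$.*

*(a) For every $A$, there is a periodic open-loop reset schedule with budget at most $C(\sigma\ln N\ln\ln N+N/b)$ under which every instance satisfies*
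$$|r(t)|\le e^b\big(e^{-t/\Delta}|r(0)|+\bar w\big).\tag{5.1}$$

*(b) Under Assumption 2.2,*
$$c\Big(\frac\sigma{\ln N}+\frac Nb\Big)\le p_b(A)\le C\Big(\sigma\ln N\ln\ln N+\frac Nb\Big).\tag{5.2}$$
*The same bounds without the terms $N/b$ hold for $p_*(A)$.*

*Proof.* For bounded $N$, part (a) follows from the list $(V)$. Otherwise, put
$$T=\big\lfloor\min\{N,b/3\}/K_0\big\rfloor\ge1,\qquad H=K_0T .$$
Apply Lemma 3.2 with $p=\sigma$, and then apply Lemma 3.1. By (2.5), the result is a list of at most $T$ sets that $H$-clears $V$, each with at most
$$\sigma+e^3\big(N/T+8JK_0\sigma\big)\le C\big(\sigma\ln N\ln\ln N+N/b\big)$$
elements. Since $H\le b/3$, Proposition 4.1 gives (5.1) for $b\ge b_0$. Taking $b\ge N$ gives the upper bound for $p_*(A)$.

For the lower bounds, Lemma 4.2(b) and $p_b\ge p_*$ reduce the task to proving $\sigma\le Cp\ln N$ for $p=p_*(A)$. We may assume that $p<N$. Define
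$$m_i=\frac1{\rho_p(i)+K_1},\qquad K_1=\frac{2e\alpha}L .$$
If $m=0$, then $\sigma\le p$, so suppose that $m\ne0$.

Admissibility needs checking only for symmetric $A$. For adjacent $i$ and $j$, the radii are either both infinite or differ by at most $2\omega_{ij}$. Thus $|m_i-m_j|\le2\omega_{ij}m_i/K_1$. By (2.4) and $\omega\le e^{\omega-1}$, we have $\sum_ja_{ij}\omega_{ij}\le e$. Consequently,
$$\alpha\sum_{i<j}a_{ij}|m_i-m_j|\le\frac{\alpha e}{K_1}\sum_im_i=\frac L2\sum_im_i ,$$
which is (4.3).

Lemma 4.2(a) and (4.9) now give $\sum_im_i\le Cp\ln N$. Since $\rho_p(i)\ge2$, it follows that $\sum_i1/\rho_p(i)\le Cp\ln N$, where we may take $C\ge1$. The radii are nondecreasing in $p$, so $\min\{N,\lceil Cp\ln N\rceil\}$ satisfies the inequality in (2.5). ∎

**Remark 5.1.** Under Assumption 2.2, event timing, state feedback, and arbitrary corrected values together save at most a factor $C\ln^2N\ln\ln N$ over periodic resets with the same dwell time.

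### 5.2. Networks of polynomial growth

**Theorem 5.2** (Exact order). *Suppose that Assumption 2.3 holds and that, for constants $D,\kappa\ge1$,*
$$\kappa^{-1}s^D\le|B(i,s)|\le\kappa s^D\qquad(i\in V,\ 1\le s\le N^{1/D}).\tag{5.3}$$
*Then, uniformly for $b\ge b_0$,*
$$p_*(A)=\Theta\Big(\Big(\frac N{\ln N}\Big)^{\frac D{D+1}}\Big),\qquad p_b(A)=\Theta\Big(\Big(\frac N{\ln N}\Big)^{\frac D{D+1}}+\frac Nb\Big).\tag{5.4}$$
*Both orders are attained by periodic open-loop resets.*

Condition (5.3) holds for rings and for $D$-dimensional grids and tori with equal side lengths.

*Proof.* We may assume that $N$ is large.

*Lower bound.* Let $p=p_*(A)$. We may assume that $p<N/\kappa$. If $|S|\le p$, then (5.3) gives $\operatorname{dist}(i,V\setminus S)\le1+(\kappa p)^{1/D}$ for every $i$. Lemma 4.2(a) with $m=\mathbf 1$, together with (4.10), yields
$$N\le Cp^{1+1/D}\ln N .$$
This is the lower bound for $p_*$. Lemma 4.2(b) supplies the term $N/b$.

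*Schedule.* Let $s$ exceed a sufficiently large constant, and put
$$\theta=\tfrac12\ln s\ge1,\qquad H=\theta s .$$
Suppose that $4H\le N^{1/D}$. Choose maximal sets $Y$ and $Z$ of units with pairwise distances greater than $s$ and $H$, respectively.

For $z\in Z$, the *burst* of $z$ is the list of balls $B(y,2s)$ with $y\in Y\cap B(z,3H)$. Counting disjoint balls with (5.3) shows that each burst has at most $C\theta^D$ members and that $|Z|\le CN/H^D$. The concatenation of all bursts therefore has size at most $CN$.

Use Lemma 3.1 to divide this list into at most
$$T=\Big\lfloor\frac H{4(L+\alpha e)\Delta}\Big\rfloor$$
groups. Append $\lceil\bar\tau/\Delta\rceil$ empty sets, and reset the resulting sets cyclically at the instants $k\Delta$. The period $P$ is at most $CH$, and the budget is at most
$$C\,(s^D+N/H).\tag{5.5}$$

*Contraction.* Fix a period starting at $t_*$ and a unit $x$. Choose $z\in Z$ with $\operatorname{dist}(x,z)\le H$. During this period, define
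$$h_i(t)=\min\Big\{\big(H-\operatorname{dist}(i,x)\big)^+,\ \theta\max_y\big(2s-\operatorname{dist}(i,y)\big)^+\Big\}.$$
Here $y$ ranges over the centers of those members of the burst of $z$ that have been executed during $(t_*,t]$. An empty maximum is zero. Each $h_i$ changes only when unit $i$ is reset.

Every $i\in B(x,H)$ lies within distance $s$ of some $y\in Y$, and this $y$ belongs to $B(z,3H)$. Hence $h_i=(H-\operatorname{dist}(i,x))^+$ once the burst is complete. In particular, $h_x=H$ during the last $\bar\tau$ time units of the period.

Across an edge, the heights differ by at most $\theta$ during the burst and by at most one at other times. In Lemma 4.1 we may thus take $g=e^\theta=\sqrt s$ for a time at most $C\theta^D\Delta+\bar\tau$, and $g=e$ otherwise. For large $s$,
$$G(t_*+P)\le\frac H4+(L+\alpha e)(\bar\tau+\Delta)+\alpha\sqrt s\,\big(C\theta^D\Delta+\bar\tau\big)\le\frac H2 .$$
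Since $x$ was arbitrary, (4.1) gives
$$R(t_*+P)\le e^{-H/2}R(t_*)+Pe^{H/2}\bar w .$$
The same lemma with $h=0$ gives $|r(t)|\le e^{H/2}(R(t_*)+P\bar w)$ throughout the period. The gain is therefore at most $3Pe^H\le e^{2H}$.

*Choice of scale.* Let $s_1=(N/\ln N)^{1/(D+1)}$, let $s_2\ln s_2=b$, and take $s=\min\{s_1,s_2\}$. For large $N$ and $b$, the requirements on $s$ hold and $2H\le b$. Since $N/(s_1\ln s_1)\le Cs_1^D$, the budget (5.5) is at most $C(s_1^D+N/b)$. Taking $b\ge N$ gives the bound for $p_*$. ∎

### 5.3. Characterization of sublinear budgets

A graph on a vertex set $U$ is an *$\varepsilon$-expander* if every $W\subseteq U$ with $|W|\le|U|/2$ has at least $\varepsilon|W|$ neighbors in $U\setminus W$. The decomposition of nonexpanding graphs used below is standard; see [6] for related equivalences.

**Theorem 5.3** (Expander obstruction). *Let $A_N$ be a sequence of networks with $N\to\infty$ that satisfy Assumption 2.3 with a common $a_0$. Then $p_*(A_N)=o(N)$ if and only if, for every $\varepsilon>0$, the largest $\varepsilon$-expander subgraph has $o(N)$ vertices. Moreover, an $\varepsilon$-expander subgraph with at least $\delta N$ vertices forces $p_*(A_N)\ge c_{\varepsilon,\delta}N$.*

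*Proof.* Suppose first that there is an $\varepsilon$-expander on a set $U$ with $|U|\ge\delta N$. In this part, constants also depend on $\varepsilon$ and $\delta$. Put
$$K_2=\frac\alpha{L\delta},\qquad m_i=\Big(1-\frac{\operatorname{dist}(i,U)}{K_2}\Big)^+ .$$
The left-hand side of (4.3) is at most $\alpha N/(2K_2)\le L|U|/2$, so $m$ is admissible.

We may assume that $p=p_*(A_N)\le|U|/2$. Let $|S|\le p$. For $q\ge1$, let $U_q$ consist of the vertices of $U$ whose distance from $U\setminus S$, within the expander, is at least $q$. Then $U_1=U\cap S$. Also, $U_q$ contains $U_{q+1}$ and its neighbors in the expander. Hence
$$|U_q|\le p(1+\varepsilon)^{1-q}.$$
A unit with $m_i>0$ and $\operatorname{dist}(i,V\setminus S)\ge K_2+q$ lies within distance $K_2$ of $U_q$. Since degrees are bounded, there are at most $Cp(1+\varepsilon)^{1-q}$ such units. Summing (4.10) gives $\sum_{i\in S}m_i\psi_S(i)\le Cp$. Lemma 4.2(a) then gives $p\ge cN$.

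Conversely, suppose that expander subgraphs have $o(N)$ vertices. Fix $\delta\in(0,1)$, and put $T=\lceil1/\delta\rceil$ and $H=K_0T$. Let $\varepsilon>0$ be chosen below. For large $N$, no subgraph with more than $\delta N$ vertices is an $\varepsilon$-expander.

Start with the single part $V$ and the empty set $X$. Whenever a part $U$ has more than $\delta N$ vertices, choose $W\subset U$ with $|W|\le|U|/2$ and fewer than $\varepsilon|W|$ neighbors in $U\setminus W$. Move those neighbors to $X$, and split the rest of $U$ into $W$ and its complement. Each vertex belongs to a chosen set $W$ at most $\log_2(2/\delta)$ times. At the end,
$$|X|\le\varepsilon N\log_2(2/\delta),$$
all parts have at most $\delta N$ vertices, and no edge joins two parts.

Let $X^+$ be the set of units within distance $H$ of $X$. Since degrees are bounded, $\varepsilon$ can be chosen independently of $N$ so that $|X^+|\le\delta N$. Combine the parts into at most $T$ groups of at most $2\delta N$ vertices, and let $S_k$ be the union of $X^+$ and the $k$th group.

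A route starts outside $X^+$. If its length were at most $H$, it would stay in one part and would meet the set containing that part. Thus the list $H$-clears $V$, and Proposition 4.1 gives $p_*(A_N)\le3\delta N$. Since $\delta$ was arbitrary, $p_*(A_N)=o(N)$. ∎

Every planar graph with $k$ vertices has a separator of size $O(\sqrt k)$ whose two sides have at most $2k/3$ vertices each [13]. Planar $\varepsilon$-expanders therefore have bounded size, and all planar networks with uniform links have sublinear budgets.

**Remark 5.2** (Sharpness of the logarithms). Under Assumption 2.3, $\rho_p(i)\ge c\ln(p+1)$, so $\sigma\le CN/\ln N$. On expanders, Theorem 5.3 thus gives $p_*\ge c\,\sigma\ln N$. Under (5.3), $\sigma=\Theta(N^{D/(D+1)})$, so Theorem 5.2 gives $p_*=\Theta(\sigma/(\ln N)^{D/(D+1)})$. Since $D$ is arbitrary, neither exponent of $\ln N$ in (5.2) can be improved.

### 5.4. Complete tracking estimate

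**Corollary 5.1.** *Apply the schedule of Theorem 5.1(a) to (2.1). Suppose that $\mathcal F(\cdot,t)$ is $L$-Lipschitz on a domain containing all trajectories, that $\|\dot z_0\|\le\nu_0$, and that $\|e_i\|\le\bar e$ for $0\le i\le N$. Then, for any reference path $z^*(t)$,*
$$\max_{1\le i\le N}\|z_i(t)-z^*(t)\|\le\|z_0(t)-z^*(t)\|+e^b\big(e^{-t/\Delta}|r(0)|+\alpha\bar\tau\nu_0+2\bar e\big).\tag{5.6}$$

*Proof.* The errors satisfy (2.2) with $f_i(t,x)=\mathcal F(z_0(t)+x,t)-\mathcal F(z_0(t),t)$ and $\bar w\le\alpha\bar\tau\nu_0+2\bar e$. Lemma 4.1 uses the growth bound only along the trajectories. Hence (5.1) applies, and the triangle inequality gives (5.6). ∎

For a moving KKT path, the first term in (5.6) is the anchor error. It is bounded in [17, Theorem 5.1 and Proposition 3.2] under the regularity assumptions stated there.

## 6. Comparison with Top-$p$ correction

The schedules above use exact resets, discard stale messages, and select units by their position in the network. This section shows that the conventional alternative to any one of these choices restores a linear budget.

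**Proposition 6.1** (Three linear obstructions). *Suppose that $L>\alpha$, that Assumption 2.3 holds, and that no unit is isolated. Consider a rule with budget $p$ that uses (2.3) with $0\le\beta_i^k\le1$ and achieves $r(t)\to0$ in every instance with $w=0$. Then $p\ge cN$ in each of the following cases:*

*(a) $\beta_i^k\le\bar\beta$ for a constant $\bar\beta\in(0,1)$;*

*(b) $\bar\tau>0$ and stale messages are retained, so that $\chi_{ij}\equiv1$ and instances include an initial history;*

*(c) each $S_k$ consists of $p$ units with the largest values of $\|r_i(t_k^-)\|$.*

*Proof.* All instances below are scalar.

(a) Take $f_i(x)=Lx$, no delays, and $r(0)=\mathbf 1$. The sum $\sum_i\ln r_i$ gains at least $(L-\alpha)\Delta N$ between corrections. It loses at most $p\ln(1/(1-\bar\beta))$ at a correction. Convergence requires the second quantity to exceed the first.

(b) Take $f_i(x)=Lx$, the constant history $\mathbf 1$, and all delays equal to $\tau=\min\{\bar\tau,\Delta/8\}$. The errors remain nonnegative, and $\dot r_i\ge(L-\alpha)r_i$ between corrections. Let $j$ be a neighbor of $i$. Integrating the input from $i$ to $j$ gives
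$$r_j(t)\ge\alpha a_0\tau\,r_i(t_k-3\tau),\qquad t_k-\tau\le t<t_k .$$
These values reach unit $i$ after its correction. Hence
$$r_i(t_k+\tau)\ge(\alpha a_0\tau)^2\,r_i(t_k-3\tau).$$
Uncorrected errors do not decrease, so $\sum_i\ln r_i$ loses at most $Cp$ over $[t_k-3\tau,t_k+\tau]$. It gains at least $(L-\alpha)\Delta N/2$ before the next such interval. Thus $p\ge cN$.

(c) Two-color a spanning tree of each component. Let $U$ be the larger color class and $W$ the other. Then $|U|\ge N/2$, and every unit of $U$ has a neighbor in $W$. Take no delays, and set
$$f_i(x)=\begin{cases}\min\{Lx,\ L(6-x)\},&i\in U,\\ \min\{Lx,\ L+(L+4\alpha)(1-x)\},&i\in W.\end{cases}$$
These maps satisfy Assumption 2.1. Start with $r_i=3$ on $U$ and $r_i=1$ on $W$.

The box $[0,6]^U\times[1,2]^W$ is invariant under the flow. Indeed, for $i\in W$, the derivative is at least $L-\alpha$ at $r_i=1$ and at most $-4\alpha+4\alpha=0$ at $r_i=2$. For $i\in U$, it is nonnegative at $0$ and nonpositive at $6$. Corrections within $U$ also preserve the box.

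Inside the box, $\dot r_i\ge\alpha a_0$ whenever $i\in U$ and $r_i\le3$. Put $T_0=3/(\alpha a_0)$. A unit of $U$ therefore has error at least $3$ unless it was corrected during the preceding $T_0$ time units. Just before any correction instant, there are at most $pT_0/\Delta$ such exceptions.

Suppose that $p(1+T_0/\Delta)\le N/2$. Then at least $p$ units of $U$ have error at least $3$, while all errors in $W$ are at most $2$. By induction, the rule selects only units of $U$. The errors in $W$ remain at least $1$, which contradicts convergence. ∎

**Remark 6.1** (Scope). The instance in (c) uses two types of node dynamics. None of the lower bounds asserts that a particular contracting solver needs corrections. They show what can be guaranteed from the growth bound $L$ alone. The savings also depend on the topology. The complete network used in the experiments of [17] has $\sigma=\Theta(N)$, so its worst-case budget is at least $cN/\ln N$.

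## 7. Conclusions

For one-sided bounded node dynamics with stale messages discarded, the minimal correction budget is determined up to logarithmic factors by round-trip volume growth, provided that the network is symmetric or $L>\alpha$. With uniform links, its order is exact under polynomial growth, and expanders of linear size are the only obstruction to a sublinear budget. Periodic resets attain the upper bounds, while Top-$p$ selection can be worse by a power of $N$.

These savings have an unavoidable cost. By Lemma 4.2(b), a budget $p=o(N)$ entails a worst-case disturbance gain of at least $e^{cN/p}$. The schedules also require a reliable anchor and knowledge of the network. Two questions remain open: a constant-factor formula for arbitrary networks, and the budget of general directed networks when $L\le\alpha$.
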